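# Universal Drafting via Exponential Races: Constant Regret with Twice the Draft Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The best draft tree for speculative decoding depends on acceptance probabilities that are unknown and change with context. We show that doubling the draft budget makes the cost of not knowing the best drafting policy independent of the text length. We assume that a seed fixes the text, as it does under exponential-race verification, and that candidate policies can be simulated from the accepted history. Given countably many policies that draft at most $k$ tokens per target call, a prior $w$ and an integer $M\ge2$, we construct a randomized drafter that uses at most $Mk$ tokens per call. On every text, its expected number of target calls exceeds that of each policy $\pi$ by at most $\log_M(1/w_\pi)$. For large vocabularies the factor two is necessary, and the leading constant is optimal as $M\to\infty$. It follows that an unknown acceptance process costs at most its universal coding redundancy divided by $\log M$. For Markov acceptance with $d$ parameters this is $O(d\log n)$ calls on $n$ tokens. The same order is attained in polynomial time, on average over a uniform prior.

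## 1 Introduction

A large language model normally needs one evaluation for each token it generates. Speculative decoding reduces this number by evaluating a tree of guessed continuations in a single call (Leviathan et al., 2023; Chen et al., 2023). The gain depends on where the $k$ drafted tokens are placed. A long chain suits predictable text, while a wide tree suits text on which the draft and target models disagree.

Kobus and Gündüz (2025) relate this choice to Tunstall coding. When acceptance follows a known Markov law, they construct the tree with the largest expected accepted length and bound the speed-up through an entropy. In practice the law is unknown. Their experiments also show that a memoryless approximation is inaccurate, and they leave context-aware approximations to future work.

In data compression, the corresponding problem has a clean solution. A mixture of codes is longer than each component $\pi$ by at most $\log(1/w_\pi)$, on every sequence. We ask whether there is such a theorem for the number of target calls. Existing methods that select among drafters have worst-case regret of square-root order (Hou et al., 2025; Liu et al., 2026).

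We show that the answer depends on the budget. With fewer than $2k$ drafted tokens, square-root regret is unavoidable in general. With $2k$ tokens, there is a drafter satisfying
$$
\mathbf E[\text{target calls}]\;\le\;\text{target calls of }\pi\;+\;\log_2\frac1{w_\pi}
$$
for every candidate $\pi$ and every text. Each bit needed to name a policy costs at most one call, however long the text is. No statistical assumption is made about the models.

Our contributions, for the seed-fixed verification of Section 2, are:

- A mixture theorem for speculative decoding, with regret $\log_M(1/w_\pi)$ at budget $Mk$ for every integer $M\ge2$ (Theorem 4.1).
- Lower bounds for large vocabularies, showing that the budget threshold is exactly $2k$ and that the constant is asymptotically sharp in $M$ (Theorem 4.3).
- A simple race between policies for the case where only the average budget is limited. For a finite family, a variant has constant regret on every interval of the text at once (Theorems 3.1 and 3.2).
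- A bound on the cost of an unknown acceptance process by its coding redundancy, and a polynomial-time learner for Markov acceptance with an average-case guarantee (Section 5).

Throughout, $\Omega$ is the finite vocabulary, $x_{s+1:t}=(x_{s+1},\dots,x_t)$, and $a\Vert b$ denotes concatenation. Logarithms without a base are natural, and information is measured in nats.

## 2 Speculative decoding

Exponential race speculative decoding (ERSD) draws a seed of independent variables $e_{t,i}\sim\mathrm{Exp}(1)$. For a target model $P$, it generates
$$
x_{t}=\arg\min_{i\in\Omega}\frac{e_{t,i}}{P(i\mid x_{1:t-1})}.
$$
The text has law $P$ and does not depend on what is drafted (Daliri et al., 2025; Kobus and Gündüz, 2025; Zeng and Zanette, 2026). This invariance is the only property of the verifier that we use. We fix the seed and the target, and hence the text $x_{1:n}$.

**Rounds.** The decoder is at *position* $t$ when $t$ tokens have been emitted. A *draft tree* is a prefix-closed set $T$ of strings containing the empty string. It has $|T|-1$ drafted tokens. A tree drafted at position $t$ *covers* position $u\ge t$ if $x_{t+1:u}\in T$. One round makes one target call and emits tokens through $x_{u+1}$, where $u$ is the last covered position. The next round starts at $u+1$. Decoding stops after $n$ tokens.

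**Policies.** The *history* at position $t$ consists of the seed, $x_{1:t}$, and the target distributions from which those tokens were selected. A *$k$-policy* maps histories to trees with at most $k$ drafted tokens. It may use any draft models, confidence scores or internal state. A randomized policy is included by putting its coins in the seed.

Let $S_\pi\subseteq\{0,\dots,n-1\}$ be the positions where policy $\pi$, run alone, starts a round. Put
$$
N_\pi(t)=|S_\pi\cap[0,t]|,\qquad N_\pi(-1)=0,\qquad N_\pi=N_\pi(n-1).
$$
Thus $N_\pi$ is its number of target calls. The history at $t$ determines whether $t\in S_\pi$, so policies can be simulated without extra target calls.

Suppose the latest start of $\pi$ up to position $t$ is $s$, where it drafted $T$. Its *remainder* at $t$ is the tree
$$
\{z:\ x_{s+1:t}\Vert z\in T\}.
$$
The remainder has at most $k$ drafted tokens. It covers $u\ge t$ exactly when $\pi$ has no start in $(t,u]$. A union of remainders covers $u$ exactly when one of them does.

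**Learners.** A *learner* chooses trees using the history and private coins. Let $N$ be its number of calls and $D$ its total number of drafted tokens. It has *budget* $K$ if no round drafts more than $K$ tokens. Its *regret* against $\pi$ is $\mathbf E N-N_\pi$. In Sections 3 and 4, expectations are over the private coins only.

Given a countable family $\Pi$ of $k$-policies, a positive probability vector $w$ on $\Pi$, and $M>1$, define
$$
\Phi_M=-\log_M\sum_{\pi\in\Pi}w_\pi M^{-N_\pi}.
$$
Keeping one term of the sum gives
$$
\Phi_M\le N_\pi+\log_M(1/w_\pi)\qquad\text{for every }\pi\in\Pi. \tag{1}
$$

**Earlier work.** Sequoia (Chen et al., 2024) fits a tree to estimated acceptance probabilities, and EAGLE-2 (Li et al., 2024) adapts it to draft confidences. Pan (2026) gives large-budget rates for dependent text. BanditSpec (Hou et al., 2025) and HedgeSpec (Liu et al., 2026) select one candidate per round online. BanditSpec needs less feedback than we do, and both use no extra draft budget.

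The closest idea is due to Bhaskara et al. (2023). They obtain horizon-independent regret in prediction with experts when the learner may probe two experts and use the better one. Their experts act on a common clock, whereas our policies end their rounds at different positions. This matters. If all policies have equally long rounds with evenly spread phases, the better of two fresh draws has only about two thirds of a round left. Drawing two policies anew in every round therefore gives linear regret.

The potential $\Phi_M$ comes from the aggregating algorithm (Vovk, 1990). Section 3 builds on perturbed leaders (Kalai and Vempala, 2005), exponential shifts (Miller et al., 2013) and work functions (Borodin et al., 1992). Section 5 uses the switching prior of Herbster and Warmuth (1998).

## 3 Exponential Races between Policies

We first allow the tree size to vary and control its average. The learner runs a second race, whose entrants are policies. Each policy receives a random handicap, and the learner drafts for all policies tied for the lead.

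> **Algorithm 1: Race between policies**
>
> 1. Draw independent $E_\pi\sim\mathrm{Exp}(1)$ for $\pi\in\Pi$, and $U\sim\mathrm{Uniform}[0,1)$.
> 2. Set $h_\pi=\lfloor\log_M(E_\pi/w_\pi)+U\rfloor$.
> 3. When a round starts at $t$, call the minimizers of $h_\pi+N_\pi(t)$ the *leaders*. Draft the union of their remainders.

**Theorem 3.1** (Average budget). *For every real $M>1$ and every text, Algorithm 1 satisfies*
$$
\mathbf E N=\Phi_M,\qquad \mathbf E D\le Mk\,\mathbf E N .
$$
*If it instead drafts the remainder of just one leader, it has budget $k$ and $\mathbf E N\le M\Phi_M$.*

The proofs for this section are in Appendix B. With a uniform prior, an average budget of $(1+\epsilon)k$ gives regret at most $\log|\Pi|/\log(1+\epsilon)$.

The last assertion treats a learner with no extra budget. Suppose $|\Pi|\ge2$ and a bound $R\ge\min_\pi N_\pi$ is known. Choosing $M=1+\min\{1,\sqrt{\log|\Pi|/R}\}$ gives regret
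$$
O\big(\sqrt{R\log|\Pi|}+\log|\Pi|\big). \tag{2}
$$

Different parts of a text may favour different policies. Limiting both the handicaps and the distance by which a policy can fall behind gives a guarantee for all parts at once.

**Theorem 3.2** (Every interval). *Let $\Pi$ be finite, $M>1$, $0<\delta<1$, and $B=\lceil\log_M(|\Pi|/\delta)\rceil$. There is a learner with the following properties on every text. For every interval $I$ of positions and every $\pi\in\Pi$, it starts at most*
$$
|S_\pi\cap I|+2B+1
$$
*rounds in $I$, whatever its coins. Moreover, $\mathbf E D\le k\big((M+\delta)\mathbf E N+\delta B\big)$.*

The regret depends on neither the length nor the location of the interval.

## 4 Trees of Bounded Size

Algorithm 1 can have many leaders at once. Our main theorem achieves the same number of calls with a fixed limit on every tree.

**Theorem 4.1** (Universal drafting). *Let $M\ge2$ be an integer, $\Pi$ a countable family of $k$-policies, and $w$ a positive prior. Algorithm 2 in Appendix A has budget $Mk$ and, on every text, satisfies*
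$$
\mathbf E N\le\Phi_M\le\min_{\pi\in\Pi}\Big\{N_\pi+\log_M\frac1{w_\pi}\Big\}.
$$
*It does not need to know $n$. For finite $\Pi$, apart from simulating the policies and assembling the trees, it uses $O(|\Pi|+k)$ real operations per token and $O(M|\Pi|)$ per round.*

The construction first covers the text fractionally by teams of $M$ policies. It then converts this cover into actual rounds without loss. Define
$$
Z_t=\sum_\pi w_\pi M^{-N_\pi(t)},\qquad
\mu_t(\pi)=\frac{w_\pi M^{-N_\pi(t)}}{Z_t},\qquad
a_t=\log_M\frac{Z_{t-1}}{Z_t}.
$$
Since $Z_{-1}=1$, we have $\sum_{t=0}^{n-1}a_t=\Phi_M$.

When $a_s>0$, a *team formed at $s$* has $M$ independent members. Its *captain* is drawn from $\mu_s$ conditioned on starting a round at $s$. The other $M-1$ members are drawn from $\mu_s$. A member is *alive* at $t\ge s$ if it has no start in $(s,t]$, and the team is alive if some member is. Let $\alpha_{s,t}$ be the probability that the team is alive at $t$. Set $\alpha_{s,t}=0$ if $a_s=0$.

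**Lemma 4.2** (Fractional cover). *At every position $t$,*
$$
\sum_{s=0}^t a_s\alpha_{s,t}\ge1 .
$$

Thus, if we supply mass $a_s$ of teams at each position $s$, at least one unit of mass is always alive. The learner keeps its own probability distribution inside this supply and never uses the same mass twice. Appendix C proves the lemma and the theorem.

As an example, consider the ordered tree shapes of Kobus and Gündüz (2025). There are at most $4^k$ shapes with $k$ drafted tokens. If a feature of the history takes $C$ values, there are at most $4^{kC}$ maps from that feature to shapes. With budget $2k$, the learner makes at most $2kC$ more calls in expectation than the best such map in hindsight, on a text of any length.

The next theorem shows that these guarantees are close to the best possible.

**Theorem 4.3** (Converse). *Let $k,R\ge1$ and $n=R(k+1)$. Consider learners with budget $K\ge k$, which may also see the target distributions at rejected nodes. Assume $|\Omega|\ge2RK$.*

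1. *Suppose $K<2k$ and $j$ divides $R$. There is a family of $2^j$ $k$-policies, each making at most $2R$ calls on the targets used below, such that every learner has, on some target,*
$$
\mathbf E N-\min_\pi N_\pi\ge\tfrac14\sqrt{R\log_2|\Pi|}-1 .
$$
2. *Suppose $K=Mk$ for an integer $M\ge2$, and let $v$ be an integer with $M<v\le|\Omega|$. There is a family of $v^R$ $k$-policies such that every learner has, on some target,*
$$
\mathbf E N-\min_\pi N_\pi\ge\Big(1-\frac Mv\Big)\log_v|\Pi|-1 .
$$

The proof is in Appendix D. Part 1 matches (2) in order, so up to $k-1$ extra tokens do not improve the worst-case rate. In part 2, the choice $v=2M$ gives at least $\frac14\log_M|\Pi|-1$. The choice $v=\lceil M\log M\rceil$ gives $(1-o(1))\log_M|\Pi|-1$ as $M\to\infty$.

## 5 Unknown Acceptance Processes

Fix a draft model $Q$ with full support. At each prefix, order the tokens by their arrival times $e_{t,i}/Q(i\mid\cdot)$. Let $J_t\in\{1,\dots,A\}$ be the rank of the generated token, and write $J=J_{1:n}$. Given the seed, each string of ranks specifies a string of tokens.

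A *rank policy* maps $J_{1:t}$ to a prefix-closed set of rank strings with at most $k$ nonempty elements. For a law $\mathsf R$ of $J$, let
$$
\mathrm{OPT}_k(\mathsf R)=\min_{\pi}\mathbf E_{\mathsf R}N_\pi
$$
be the least expected number of calls of a rank policy that knows $\mathsf R$. This benchmark optimizes the whole generation. For sources with memory, maximizing each round separately need not do so (Savari and Gallager, 1997).

The minimax coding redundancy of a family $\mathcal R$ of laws is
$$
\mathrm{Red}(\mathcal R)=\inf_{\mathsf G}\sup_{\mathsf R\in\mathcal R}\mathbf D_{KL}[\mathsf R\Vert\mathsf G].
$$
Expectations in this section include the randomness of $J$.

**Theorem 5.1** (Value of information). *Let $M\ge2$ be an integer.*

1. *Let $\theta$ be any random variable with a known joint law with $J$, and let $\pi_\theta$ be a rank policy chosen using $\theta$. There is a learner with budget $Mk$ that does not see $\theta$ and satisfies*
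$$
\mathbf E N\le\mathbf E N_{\pi_\theta}+\frac{I(\theta;J)}{\log M}.
$$
2. *For every family $\mathcal R$, there is one learner with budget $Mk$ such that, for all $\mathsf R\in\mathcal R$,*
$$
\mathbf E_{\mathsf R}N\le\mathrm{OPT}_k(\mathsf R)+\frac{\mathrm{Red}(\mathcal R)}{\log M}.
$$

No stationarity or mixing is required. For example, take $\theta=J$ and let $\pi_\theta$ draft the correct chain. Part 1 then gives $\lceil n/(k+1)\rceil+H(J)/\log M$ calls, an entropy bound of Tunstall type for an arbitrary acceptance process.

These learners may mix over exponentially many policies. A posterior sampler avoids this at a small additional cost.

**Theorem 5.2** (Polynomial time). *In part 1 of Theorem 5.1, suppose we can evaluate $\pi_\theta$ and sample $\theta$ conditionally on any $J_{1:t}$. Let $n\ge3$, $2\le M\le n$, and let $c\ge1$ be an integer. There is a learner with budget $Mk$ such that*
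$$
\mathbf E N\le\mathbf E N_{\pi_\theta}+\frac{(1+5/c)\,I(\theta;J)+(c+11)\log n}{\log M}.
$$
*It uses $n^{O(c)}$ samples and policy evaluations, and $n^{O(c)}\mathrm{poly}(k)$ further real operations.*

**Corollary 5.3** (Markov acceptance). *Suppose $J$ is an unknown $m$-th order Markov chain on $A\ge2$ ranks with a fixed initial context. Put $d=A^m(A-1)$ and let $n\ge3$. There is a learner with budget $2k$ such that, for every such chain,*
$$
\mathbf E_{\mathsf R}N\le\mathrm{OPT}_k(\mathsf R)+\tfrac d2\log_2n+O(d).
$$
*There is also a learner with budget $2k$, using $\mathrm{poly}(n,k,A^{m+1})$ real operations, whose excess over $\mathrm{OPT}_k(\mathsf R)$ is $O(d\log n)$ on average over independent uniform transition rows. The implied constants in both regret bounds are absolute.*

The proofs are in Appendix E.

## 6 Limitations

We count target calls, and we compare a learner of budget $Mk$ with policies of budget $k$. Larger trees and the simulation of candidates both take time, so these results do not by themselves establish a wall-clock gain. We report no experiments. The polynomial in Theorem 5.2 has high degree, and its guarantee is an average over the prior.

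The model excludes verifiers whose output depends on the draft tree. It also excludes candidate policies that learn from target distributions on rejected branches.

The lower bounds use a vocabulary that grows with the text length. For fixed $M$, we determine the worst-case coefficient of $\log_M|\Pi|$ only between $1/4$ and $1$. Theorem 3.2 controls only the average tree size.

## 7 Conclusion

When a seed fixes the text, drafting policies can be mixed much as codes can. A budget of $Mk$ tokens matches every policy in a given countable family of $k$-policies, up to its description length in base $M$. In the worst case, $2k$ is exactly the fixed budget at which regret stops growing with the text. This extends the connection between speculative decoding and source coding to unknown, context-dependent acceptance laws.

## A Algorithms

Let $\ell_\pi(t)$ be the latest start of $\pi$ up to position $t$. For $s\le t$, define
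$$
b_s=\mu_s\{\pi:s\in S_\pi\},\qquad
q_{s,t}=\frac{Z_t}{Z_s}\,\mu_t\{\ell_\pi(t)\le s\},\qquad
f_{s,t}=\frac{Z_t}{Z_sb_s}\,\mu_t\{\ell_\pi(t)=s\},
$$
where $f_{s,t}$ is needed only when $b_s>0$, or equivalently $a_s>0$.

A policy with no start in $(s,t]$ has the same unnormalized weight at $s$ and at $t$. Hence $f_{s,t}$ is the probability that the captain is alive at $t$, and $q_{s,t}$ is the corresponding probability for each other member. Therefore, when $a_s>0$,
$$
\alpha_{s,t}=1-(1-f_{s,t})(1-q_{s,t})^{M-1}. \tag{3}
$$

> **Algorithm 2: Universal drafting with budget $Mk$**
>
> For $t=0,1,\dots$:
>
> 1. Update $Z_t$, $\mu_t$ and $a_t$. Set $r_t\leftarrow a_t$.
> 2. Compute $C_t=\sum_{s\le t}r_s\alpha_{s,t}$ and $p_t=1-\sum_{s\le t}(a_s-r_s)\alpha_{s,t}$.
> 3. If a round starts at $t$:
>    - Draw $s$ with probability $r_s\alpha_{s,t}/C_t$.
>    - Draw a team formed at $s$, conditioned on being alive at $t$.
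>    - Draft the union of the remainders of its living members.
> 4. If $C_t>0$, multiply every $r_s$ by $1-p_t/C_t$.

Step 4 is performed whether or not a round starts. Updates for positions inside a round are made once its tokens have been emitted. Only $s\ge t-k$ contribute to the sums.

To draw the team, first decide which members are alive, using (3) and conditioning on at least one. Draw a living captain from $\mu_t(\cdot\mid\ell_\pi(t)=s)$, and each other living member from $\mu_t(\cdot\mid\ell_\pi(t)\le s)$. The algorithm therefore needs only the weights grouped by latest start, and samples from these groups. This gives the operation counts in Theorem 4.1.

## B Races between policies

Both learners of Section 3 use integer scores $\sigma_\pi(t)=h_\pi+W_\pi(t)$. Here $W_\pi(-1)=0$, and $W$ does not depend on the handicaps $h$. Write $\sigma_*(t)$ for the minimum score. We require two properties:

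- **(i)** $W_\pi(t)-W_\pi(t-1)\in\{0,1\}$, and the increment is $0$ unless $t\in S_\pi$.
- **(ii)** If $\pi$ is a leader at $t-1$ and $t\in S_\pi$, the increment is $1$.

Let $L_\pi(h)$ count the values $y$ for which $\pi$ is a leader with score $y$ at some position in $\{0,\dots,n-1\}$. Let $L^1_\pi(h)$ count those for which it is at some position the only leader. Let $h^\pi$ be obtained from $h$ by lowering $h_\pi$ by one.

**Lemma B.1.** *A learner that drafts the union of the leaders' remainders starts rounds exactly when $\sigma_*$ increases. Every increase equals one. Moreover,*
$$
D\le k\sum_\pi L_\pi(h),\qquad
\sum_\pi L^1_\pi(h)\le N,\qquad
L_\pi(h)\le L^1_\pi(h^\pi).
$$

*Proof.* Every policy starts at $0$, so (ii) shows that the minimum increases there. By (i), it never increases by more than one.

Suppose a round starts at $s$ with $\sigma_*(s)=y$. By (i) and (ii), the policies with score $y$ at $t\ge s$ are exactly the leaders at $s$ with no start in $(s,t]$. The drafted tree covers $t$ exactly when this set is nonempty. So the next round starts when the minimum rises.

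The round with minimum $y$ uses one remainder for each policy that leads with score $y$. This proves the first inequality. The set of leaders with score $y$ only shrinks, so at most one policy is ever its only member. This proves the second. Finally, if $\pi$ leads with score $y$ at some position, lowering its handicap makes it the only leader there, with score $y-1$. This proves the third. ∎

**Proof of Theorem 3.1.** Take $W_\pi=N_\pi$, which satisfies (i) and (ii). For every integer $j$,
$$
\sum_\pi\Pr\{h_\pi\le j\}\le M^{j+1}.
$$
So almost surely the minimum exists and there are finitely many leaders.

We have
$$
\sigma_*(t)=\Big\lfloor\log_M\min_\pi\frac{E_\pi}{w_\pi M^{-N_\pi(t)}}+U\Big\rfloor .
$$
The inner minimum is exponential with rate $Z_t$ and independent of $U$. Also $\mathbf E\lfloor y+U\rfloor=y$ for every real $y$. Lemma B.1 now gives
$$
\mathbf E N=\mathbf E[\sigma_*(n-1)-\sigma_*(-1)]=-\log_MZ_{n-1}=\Phi_M .
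$$

Given $U$, the handicaps are independent. With $z=w_\pi M^{j-1-U}$,
$$
\Pr\{h_\pi=j\mid U\}=\int_{Mz}^{M^2z}e^{-u}\,du
\le M\int_z^{Mz}e^{-u}\,du
=M\Pr\{h_\pi=j-1\mid U\}.
$$
Consequently $\mathbf E L_\pi(h)\le\mathbf E L_\pi^1(h^\pi)\le M\,\mathbf E L_\pi^1(h)$. Summing over $\pi$ yields
$$
\mathbf E\sum_\pi L_\pi(h)\le M\Phi_M, \tag{4}
$$
which proves the bound on $D$.

If only one leader is drafted, the round ends at that policy's next start, when its score increases. Different rounds therefore use different pairs (leader, score). Their number is at most $\sum_\pi L_\pi(h)$, and (4) applies. ∎

**Proof of Theorem 3.2.** Draw independent $h_\pi\in\{-B,\dots,0\}$ with $\Pr\{h_\pi\le-j\}=M^{-j}$ for $0\le j\le B$. Define
$$
\begin{aligned}
\widetilde W_\pi(t)&=W_\pi(t-1)+\mathbf 1\{t\in S_\pi\},\\
W_*(t)&=\min_\pi\widetilde W_\pi(t),\qquad W_*(-1)=0,\\
W_\pi(t)&=\min\{\widetilde W_\pi(t),\,W_*(t)+B+1\}.
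\end{aligned}
$$
Draft the union of the leaders' remainders.

By induction, $W_*$ is nondecreasing, equals $\min_\pi W_\pi$, and (i) holds. Also
$$
W_*(t)-B\le\sigma_*(t)\le W_*(t).
$$
If $t\in S_\pi$ but $W_\pi$ does not increase, then $W_\pi(t-1)=W_*(t)+B+1$. In that case $\sigma_\pi(t-1)\ge W_*(t)+1>\sigma_*(t-1)$, so $\pi$ was not a leader. This proves (ii).

By Lemma B.1, the number of rounds started in $I=[s,t]$ is
$$
\begin{aligned}
\sigma_*(t)-\sigma_*(s-1)
&\le W_\pi(t)-W_*(s-1)+B\\
&\le|S_\pi\cap I|+W_\pi(s-1)-W_*(s-1)+B\\
&\le|S_\pi\cap I|+2B+1 .
\end{aligned}
$$

For $j>-B$ we again have $\Pr\{h_\pi=j\}\le M\Pr\{h_\pi=j-1\}$. The argument for (4) gives
$$
\sum_\pi\mathbf E\big[L_\pi\mathbf 1\{h_\pi>-B\}\big]\le M\,\mathbf E N .
$$
Replacing $h_\pi$ by $-B$ cannot raise $\sigma_*(n-1)$ and lowers $\sigma_*(-1)$ by at most $B$. It therefore raises $N$ by at most $B$. Since $L_\pi\le N$,
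$$
\sum_\pi\mathbf E\big[L_\pi\mathbf 1\{h_\pi=-B\}\big]\le|\Pi|M^{-B}(\mathbf E N+B)\le\delta(\mathbf E N+B).
$$
Adding the two bounds and multiplying by $k$ completes the proof. ∎

## C Trees of bounded size

**Proof of Lemma 4.2.** Fix $t$ and put $\kappa=M-1$. Write $q_s=q_{s,t}$. Then $q_t=1$. Since every policy starts at $0$, we set $q_{-1}=0$.

Consider $0\le s\le t$, and abbreviate $b=b_s$. If $b=0$, then $a_s=0$ and $q_s=q_{s-1}$. Otherwise put $f=f_{s,t}$ and $q=q_s$.

Only policies starting at $s$ change weight at $s$. The policies with no start in $(s-1,t]$ are those with no start in $(s,t]$, minus those starting at $s$. These two facts give
$$
Z_{s-1}=Z_s(1+\kappa b),\qquad Z_{s-1}q_{s-1}=Z_s(q-bf).
$$
In particular, $a_s=\log_M(1+\kappa b)$. Set
$$
\vartheta=\frac{1-f}{1+\kappa q}\in[0,1].
$$
Substitution, followed by the inequality $1+\vartheta z\ge(1+z)^\vartheta$ for $z\ge0$, gives
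$$
\frac{1+\kappa q_s}{1+\kappa q_{s-1}}
=\frac{1+\kappa b}{1+\vartheta\kappa b}
\le(1+\kappa b)^{1-\vartheta}.
$$
Since $(1-q)^\kappa(1+\kappa q)\le(1-q^2)^\kappa\le1$, equation (3) implies $1-\vartheta\le\alpha_{s,t}$. Hence, for every $s$,
$$
\log_M(1+\kappa q_s)-\log_M(1+\kappa q_{s-1})\le a_s\alpha_{s,t}.
$$
The left sides sum to $\log_M(1+\kappa)=1$. ∎

**Proof of Theorem 4.1.** Each drafted tree is a union of at most $M$ remainders, so the budget is $Mk$. A round continues exactly as long as its team is alive.

Regard the formation position as part of a team. Let $\lambda_s$ be the law of a team formed at $s$. Let $\lambda_{s,t}$ be its restriction to teams alive at $t$, so that $\lambda_{s,t}$ has total mass $\alpha_{s,t}$.

The numbers $r_s$, $C_t$ and $p_t$ depend on the history but not on the learner's coins. We prove by induction that, after step 4 at position $t$, we have $0\le r_s\le a_s$ and the team in use has law
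$$
\sum_{s\le t}(a_s-r_s)\lambda_{s,t}. \tag{5}
$$

Consider step 2 at position $t$. The newly introduced coefficient $a_t-r_t$ is zero. Restricting the law (5) from position $t-1$ to teams that are still alive gives the measure $\sum_{s\le t}(a_s-r_s)\lambda_{s,t}$. At $t=0$ this measure is zero, as it should be. Its missing mass $p_t$ is therefore exactly the probability that a round starts at $t$.

By Lemma 4.2,
$$
C_t-p_t=\sum_{s\le t}a_s\alpha_{s,t}-1\ge0 .
$$
So step 3 is well defined whenever it occurs with positive probability, and step 4 keeps the coefficients nonnegative. If $C_t=0$, no round starts and (5) already holds. Otherwise, the newly drawn team contributes the measure
$$
\frac{p_t}{C_t}\sum_{s\le t}r_s\lambda_{s,t}.
$$
Step 4 increases each coefficient $a_s-r_s$ by exactly $r_sp_t/C_t$. This establishes (5).

Finally, $\sum_sr_s\ge C_t$ before step 4, so that step reduces $\sum_sr_s$ by at least $p_t$. The sum is never negative, and step 1 adds a total of $\sum_ta_t$ to it. Thus
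$$
\mathbf E N=\sum_{t=0}^{n-1}p_t\le\sum_{t=0}^{n-1}a_t=\Phi_M .
$$
Inequality (1) gives the remaining assertion. ∎

## D Lower bounds

**Proof of Theorem 4.3.** Form a random text from $R$ blocks
$$
(c_i,\underbrace{1,\dots,1}_{k-1},z_i),
$$
where $c_i$ is uniform on $\{1,\dots,v\}$, $z_i$ is uniform on $\Omega$, and all these variables are independent. Along this text, the target puts probability one on the next token. At every other prefix it is uniform. A call therefore reveals nothing beyond the tokens it emits.

For $\gamma\in\{1,\dots,v\}^R$, define a policy as follows. At the beginning of block $i$, it drafts the chain $(\gamma_i,1,\dots,1)$ of length $k$. Inside a block, it drafts the remaining ones. This policy makes
$$
R+|\{i:\gamma_i\ne c_i\}|
$$
calls.

Now consider any learner with budget $K$. The tree covering the position just before $z_i$ is chosen independently of $z_i$. It contains $z_i$ as the next token with probability at most $K/|\Omega|$. So a round starts at each block boundary with probability at least $1-K/|\Omega|$.

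Given that a round starts at block $i$, the token $c_i$ is uniform and independent of the tree. The $v$ possible chains have disjoint sets of $k$ nodes, so the tree contains at most $\lfloor K/k\rfloor$ of them. Unless it contains the correct chain, another round starts inside the block. Therefore
$$
\mathbf E N\ge R\Big(1-\frac K{|\Omega|}\Big)\Big(2-\frac{\lfloor K/k\rfloor}v\Big)
\ge R\Big(2-\frac{\lfloor K/k\rfloor}v\Big)-1, \tag{6}
$$
where the expectation includes the random target.

For part 2, use all $v^R$ policies. The best makes $R=\log_v|\Pi|$ calls, and (6) gives the claim on average over targets.

For part 1, take $v=2$ and divide the blocks into $j$ equal groups. Use the $2^j$ policies whose guess is constant on each group. Let $Y$ be a sum of $R/j$ independent uniform signs. The best policy has expected cost
$$
\frac{3R}2-\frac j2\,\mathbf E|Y|.
$$
Hölder's inequality and $\mathbf E Y^4\le3(\mathbf E Y^2)^2$ give
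$$
\mathbf E|Y|\ge\frac{(\mathbf E Y^2)^{3/2}}{(\mathbf E Y^4)^{1/2}}\ge\sqrt{\frac R{3j}} .
$$
By (6), the learner has expected cost at least $3R/2-1$. The average regret is thus at least $\sqrt{jR/12}-1\ge\sqrt{jR}/4-1$.

In both parts, some target attains at least the average. ∎

## E Unknown acceptance processes

**Proof of Theorem 5.1.** For fixed $n$, $k$ and $A$, we may discard drafted strings that extend past position $n$. There are then finitely many rank policies. Write $\Phi_M(w,J)$ to show the dependence on the prior and the ranks. Policies of zero weight are omitted.

For any distribution $\rho$ on policies, Jensen's inequality gives
$$
\Phi_M(w,J)\le\sum_\pi\rho_\pi N_\pi(J)+\frac{\mathbf D_{KL}[\rho\Vert w]}{\log M}.
$$
For part 1, let $w$ be the law of $\pi_\theta$, and let $\rho$ be its conditional law given $J$. The expected divergence is $I(\pi_\theta;J)\le I(\theta;J)$. Theorem 4.1 proves the claim.

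For part 2, define
$$
g(w,\mathsf R)=\mathbf E_{\mathsf R}\Phi_M(w,J)-\mathrm{OPT}_k(\mathsf R).
$$
This is continuous and convex in $w$ on a compact simplex. Take a finite subfamily of $\mathcal R$ and any prior on it. Apply the preceding argument with $\theta=\mathsf R$ and with $\pi_\theta$ optimal for $\mathsf R$. It gives a $w$ for which the average of $g$ is at most
$$
\frac{I(\mathsf R;J)}{\log M}\le\frac{\mathrm{Red}(\mathcal R)}{\log M}.
$$
The average of $g$ is convex in $w$ and affine in the prior. By the minimax theorem (Sion, 1958), one $w$ satisfies $g(w,\mathsf R)\le\mathrm{Red}(\mathcal R)/\log M$ throughout the finite subfamily.

The closed sets of priors $w$ defined by these inequalities therefore have the finite intersection property. Compactness gives one $w$ for all of $\mathcal R$. Apply Theorem 4.1 with this prior. ∎

**Proof of Theorem 5.2.** Let $\nu_t$ be the conditional law of $\theta$ given $J_{1:t}$, and put $L=n^{c+3}$. At every position $s$, draw independent samples $\theta_{s,1},\dots,\theta_{s,L}$ from $\nu_s$, using fresh coins.

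*The policy family.* A switching policy is specified by labels $i_0\in\{1,\dots,L\}$ and $i_s\in\{0,\dots,L\}$ for $0<s<n$. Whenever $i_s\ne0$, it starts a round at $s$ and begins following $\pi_{\theta_{s,i_s}}$. It drafts that policy's remainders, truncated so that a round ends at the next nonzero label. Once the sampling coins are fixed, this is a $k$-policy.

Give the labels independent priors. The label $i_0$ is uniform. Each later label is zero with probability $1-1/n$ and otherwise uniform on $\{1,\dots,L\}$. A policy with $G$ switches after position $0$ has weight at least
$$
e^{-1}L^{-1}(nL)^{-G}. \tag{7}
$$
Run Algorithm 2 on this family.

*Running time.* Group the switching policies by the pair $(s,i)$ they currently follow. There are at most $nL$ groups, and each determines the latest start.

At position $t>0$, the weight of an old group is multiplied by $1-1/n$. It is also divided by $M$ if the followed policy starts at $t$. Each new group receives weight $Z_{t-1}/(nLM)$. Under $\mu_t$, labels after $t$ retain their independent priors, so a member's next switch can be sampled directly. This supplies everything required in Appendix A within the stated bounds.

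*Few switches suffice.* Define
$$
\Lambda_t=\log\frac{\Pr\{J_{1:t}\mid\theta\}}{\Pr\{J_{1:t}\}} .
$$
Then $\Lambda_0=0$ and $\mathbf E\Lambda_n=I(\theta;J)$. Put $s_0=0$. Let $s_{j+1}$ be the first position $t\in(s_j,n)$ with $\Lambda_t-\Lambda_{s_j}>c\log n$, if there is one. Let $s_G$ be the last position so defined. These positions are used only in the analysis.

For each fixed $s$, we have $\mathbf E e^{\Lambda_s-\Lambda_n}\le1$. By Jensen's inequality, $\mathbf E\max_{0\le s<n}(\Lambda_s-\Lambda_n)\le\log n$. Since $Gc\log n\le\Lambda_{s_G}$,
$$
\mathbf E G\le\frac{I(\theta;J)+\log n}{c\log n}. \tag{8}
$$

*Each segment has a good sample.* For $0\le s\le u<n$, let
$$
K_{s,u}(\theta')=|S_{\pi_{\theta'}}\cap(s,u]| .
$$
This depends only on $\theta'$ and $J_{1:u}$. Call $(s,u)$ *bad* if
$$
\Lambda_u-\Lambda_s\le c\log n
\quad\text{and}\quad
K_{s,u}(\theta)<\min_iK_{s,u}(\theta_{s,i}).
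$$
Given $J_{1:u}$, the samples are independent of $\theta$ and have law $\nu_s$. The law of $\theta$ is $\nu_u$, whose density with respect to $\nu_s$ is $e^{\Lambda_u-\Lambda_s}$. This density is at most $n^c$ on the bad event.

If $\theta$ had law $\nu_s$, exchangeability would bound the probability of its being the unique minimizer by $1/(L+1)$. Hence $(s,u)$ is bad with probability at most $n^c/(L+1)$. With probability at least $1-1/n$, no pair is bad.

*Comparison.* The positions $s_j$ divide $\{0,\dots,n-1\}$ into segments $[s_j,u_j]$, each with $\Lambda_{u_j}-\Lambda_{s_j}\le c\log n$. If no pair is bad, each segment has a sample with $K_{s_j,u_j}$ no larger than that of $\theta$. Switching to these samples gives a policy with at most $N_{\pi_\theta}+G$ calls.

Apply Theorem 4.1 conditionally on $J$, $\theta$ and the sampling coins, and use (7). When some pair is bad, use $N\le n$. This gives
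$$
\mathbf E N\le\mathbf E N_{\pi_\theta}+\mathbf E G+\frac{\big((c+4)\mathbf E G+c+3\big)\log n+1}{\log M}+1 .
$$
Substituting (8), and using $M\le n$, $n\ge3$ and $c\ge1$, proves the theorem. ∎

**Proof of Corollary 5.3.** The Krichevsky–Trofimov code for an alphabet of size $A$ has pointwise redundancy at most $\frac{A-1}2\log n+O(A)$ on at most $n$ symbols (Krichevsky and Trofimov, 1981). Using it separately in each of the $A^m$ contexts gives
$$
\mathrm{Red}(\mathcal R)\le\tfrac d2\log n+O(d).
$$
The first assertion follows from Theorem 5.1.

For the second, let $\theta$ be the transition matrix. Its posterior rows are independent Dirichlet distributions with integer parameters, and can be sampled by sorting uniform variables. Also $I(\theta;J)\le\mathrm{Red}(\mathcal R)$. It remains to compute an optimal policy for a known matrix.

Let $V_t(z)$ be the least expected number of calls when a round starts at $t$ in context $z$. Let $F_t(z,j)$ be the least expected number of further calls when the current tree covers $t$ and may use $j$ more drafted tokens below that node. Write $za$ for the updated context after rank $a$. With $V_n=F_n=0$,
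$$
V_t(z)=1+F_t(z,k),
$$
$$
F_t(z,j)=\min_{j_1+\dots+j_A\le j}\ \sum_{a=1}^A\theta(a\mid z)
\begin{cases}
V_{t+1}(za),&j_a=0,\\
F_{t+1}(za,j_a-1),&j_a\ge1,
\end{cases}
$$
where the $j_a$ are nonnegative integers.

The Markov property and backward induction show that this recursion is optimal among rank policies. Processing the children one at a time evaluates it in $O(nA^{m+1}k^2)$ operations, and the minimizers specify the trees. Theorem 5.2 with $c=1$ and $M=2$ completes the proof. ∎
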